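# A two-pattern phase between the Mattis and paramagnetic phases of the Hopfield fermionic Ising spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** At weak frustration, the known phase diagrams of the Hopfield fermionic Ising spin glass show a first order line between the Mattis states and the paramagnet. We ask whether these two phases really touch. We prove that, for a small degree of frustration $a=p/N$, the line splits in two at every fixed temperature $0<T<1/3$. The equilibrium state in between is a symmetric mixture of two patterns, in which half of the sites order. Both boundaries are obtained to leading order. They merge at $T\simeq\sqrt{a/(4\ln2)}$. On that temperature scale, heating can produce the sequence paramagnet, Mattis state, mixture, paramagnet. When $1/3-T$ is of order $a^{1/4}$, the paramagnet gives way to the mixture or to a state with no dominant pattern, never to a Mattis state. The proofs do not use replicas. All results are asymptotic ($N\to\infty$, then $a\to0$) and concern chemical potentials near the transition line of the $a=0$ model.

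## I. Introduction

Magnetic models with non-magnetic local states are a standard setting for inverse transitions, in which heating produces order [1,2]. Magalhaes, Zimmer and Morais [3] used the Hopfield fermionic Ising spin glass (HFISG) to follow such transitions as the degree of frustration $a=p/N$ varies. For small $a$, their replica solution has a first order line between the Mattis (FE) and paramagnetic (PM) phases. The line is not reentrant, and it ends at a triple point shared with the spin glass (SG). The same picture was later obtained for the spin-1 Hopfield model [4].

Both calculations let at most one pattern condense. For Ising spins this is well justified. Amit, Gutfreund and Sompolinsky [5] found that even symmetric mixtures are unstable and odd ones at best metastable. Ali et al. [6, Theorem 1.4] recently proved that one condensed pattern gives the exact free energy at every load and temperature. In other networks, mixtures are known as locally stable states [7], or as equilibrium states when the patterns have blank entries [8].

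The HFISG model differs from the Ising case because its $a=0$ transition can be of first order. This raises three questions. Are FE and PM the only phases that coexist there? Which of the coexisting phases does weak frustration select? Does a direct FE/PM transition survive?

The purpose of this work is to answer these questions for small $a$. A mixture of two patterns is degenerate with FE and PM along the whole $a=0$ first order line, and we prove that frustration opens the line into a region occupied by that mixture. The reduction to one pattern therefore fails in this model, although the patterns are independent unbiased signs. We also find that the Mattis phase melts on cooling, in an exponentially narrow range of chemical potentials. A related inverse melting was found with replicas in a finite-connectivity model [9].

The method follows Bovier and Gayrard [10] in expanding the Hubbard–Stratonovich functional near its extrema and using local convexity. Here the expansion has to be sharp enough to compare three inequivalent extrema, including near both ends of the line.

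Section II defines the model and its phases. Section III states the results, and Section IV concludes. The proofs are in the Appendices.

## II. Model

The Hamiltonian is

$$\hat H=-\frac1{2N}\sum_{i\ne j}\sum_{\varrho=1}^p\xi_i^\varrho\xi_j^\varrho\hat S_i\hat S_j,\qquad \hat S_i=\hat n_{i\uparrow}-\hat n_{i\downarrow},\tag{1}$$

where the $\xi_i^\varrho$ are independent uniform signs and $p=\lfloor aN\rfloor$. This is the normalization in which the Grand Canonical Potential of Ref. [3] is written, with $J=1$.

Write $\xi_i\in\{\pm1\}^p$ for the patterns at site $i$, and $\mathbf m(S)=N^{-1}\sum_i\xi_iS_i$ for the overlap vector. At chemical potential $\mu$ and $\beta=1/T$, a configuration $S\in\{0,\pm1\}^N$ has weight

$$G(S)=\prod_iw(S_i)\,\exp\Big[\frac{\beta N}2|\mathbf m(S)|^2-\frac{\beta a}2|S|^2\Big],\tag{2}$$

with $w(0)=\cosh\beta\mu$ and $w(\pm1)=1/2$. If $Z=\sum_SG(S)$, the Grand Canonical Potential per site is given by $-\beta\Omega=\beta\mu+\ln2+N^{-1}\ln Z$. Replacing $2\cosh\beta\mu$ by $e^{\beta D}$ gives the model of Ref. [4] without random field.

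Let $\mathbb E$ denote the average over a uniform $\xi\in\{\pm1\}^p$, and $\mathbb E_N$ the average over $\xi_1,\dots,\xi_N$. Put

$$\phi_c(h)=\ln(c+\cosh\beta h),\qquad f_c(h)=\phi_c(h)-\beta h^2/2 .$$

A Hubbard–Stratonovich transformation gives

$$Z=e^{-\beta aN/2}\Big(\frac{\beta N}{2\pi}\Big)^{p/2}\int e^{N\Phi(z)}dz,\qquad \Phi(z)=\mathbb E_N\phi_c(\xi\cdot z)-\frac\beta2|z|^2,\tag{3}$$

with $c=e^{\beta a/2}\cosh\beta\mu$. The field $z$ equals $\mathbf m(S)$ plus an independent Gaussian vector whose squared length tends to $a/\beta$. Given $z$, the spins are independent, with means $\phi_c'(\xi_i\cdot z)/\beta$.

The first order line of the $a=0$ model is described by the following lemma, proved in Appendix A.

**Lemma 1.** *For $0<T<1/3$ there is a unique $\mu_0(T)>0$ such that, with $c_0=\cosh\beta\mu_0$, the function $F=f_{c_0}-f_{c_0}(0)$ is nonpositive and vanishes at some $m>0$. Its zeros are exactly $0$ and $\pm m$, and $m<1$. The numbers $u_0=-F''(0)/\beta$ and $u_1=-F''(m)/\beta$ satisfy $0<u_0<u_1$ and*

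$$\Delta:=\frac{\beta m^2}{u_1}\,\frac{u_1-u_0}{u_1+u_0}-\ln\frac{(u_0+u_1)^2}{4u_0u_1}>0.\tag{4}$$

*For $T$ bounded away from zero, $m^2\asymp1/3-T$, $\;u_0\asymp u_1\asymp m^4$ and $\Delta\asymp m^{-2}$.*

At $c=c_0$ the disorder average of $\Phi(z)-\Phi(0)$ is $\mathbb EF(\xi\cdot z)$. It is maximal whenever $\xi\cdot z$ takes only the values $0,\pm m$. This happens for $z=mv$ with $v$ in one of the sets

$$V_0=\{0\},\qquad V_{1/2}=\{\tfrac12(\pm e_\varrho\pm e_{\varrho'}):\varrho\ne\varrho'\},\qquad V_1=\{\pm e_\varrho\}.$$

For $v\in V_\theta$, the configuration $S^v_i=\xi_i\cdot v$ is magnetic on a fraction $\theta$ of the sites.

An event is called *typical* if its Gibbs probability tends to one, in probability, as $N\to\infty$. Consider a family $(a,T,\mu)$ with $a\to0$. The system is *in phase $\theta$* if, for every $\eta>0$, the event $\operatorname{dist}(\mathbf m(S),mV_\theta)\le\eta m$ is typical once $a$ is small enough.

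The phases $\theta=1,\frac12,0$ are called FE, MX and PM. For PM we also require that $q=\langle(S\cdot S'/N)^2\rangle\to0$ as $N\to\infty$, where $S,S'$ are independent Gibbs samples.

## III. Results

At $a=0$, the densities of magnetic sites in PM and FE on the transition line are $\bar q_0=1/(c_0+1)$ and $\bar q_1=\cosh\beta m/(c_0+\cosh\beta m)$. Set $u_{1/2}=(u_0+u_1)/2$, $\;\bar q_{1/2}=(\bar q_0+\bar q_1)/2$ and

$$\Gamma_\theta=\frac12\Big[\frac{\beta\theta m^2}{u_\theta}-\ln u_\theta-\beta\bar q_\theta\Big],\qquad \lambda=\beta(\bar q_1-\bar q_0)\tanh\beta\mu_0,$$

$$\nu_-=2(\Gamma_1-\Gamma_{1/2})/\lambda,\qquad \nu_+=2(\Gamma_{1/2}-\Gamma_0)/\lambda .$$

Then $\nu_+-\nu_-=\Delta/\lambda$. By Lemma 1 this is positive and of order $m^{-4}$.

**Theorem 1.** *Let $a\to0$, with $T$ bounded away from zero and $(1/3-T)a^{-1/4}\to\infty$. Let $\mu=\mu_0(T)+a\nu$ with $\nu=O(m^{-4})$. With probability tending to one as $N\to\infty$,*

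$$-\beta\Omega=2\ln(1+e^{\beta\mu})+a\max_{\theta\in\{0,1/2,1\}}(\Gamma_\theta-\theta\lambda\nu)+o(a/m^2).\tag{5}$$

*For any fixed $\delta>0$, the phase is*

- *FE if $\nu<\nu_--\delta m^{-4}$;*
- *MX if $\nu_-+\delta m^{-4}<\nu<\nu_+-\delta m^{-4}$;*
- *PM if $\nu>\nu_++\delta m^{-4}$.*

The theorem includes every fixed $T<1/3$. For instance, at $T\simeq0.212$ one has $\mu_0\simeq0.482$, and to first order in $a$ the MX phase occupies $0.38a<\mu-\mu_0<1.21a$.

At fixed $T$, the local fields $\xi_i\cdot z$ in MX are close in mean square to $mS_i^v$. The sites where the two signed patterns agree are magnetized as in FE, while the others behave as in PM. The two halves also carry different electron densities, close to $1+(1-\bar q_j)\tanh\beta\mu_0$ with $j=1,0$.

The first term of $\Gamma_\theta$ explains the selection. It is the product of the crosstalk noise $\theta m^2$ and the response $1/u_\theta$. In the mixture, the ordered half generates noise and the softer paramagnetic half responds to it.

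The next theorem locates the lower end of the MX phase.

**Theorem 2.** *Let $a\to0$ and $T\to0$, with $a/T^2$ bounded and $\beta(\mu-1/2)\to0$. Put $\varepsilon=e^{-1/(2T)}$ and $Y=e^{a/(4T^2)}$, and define $\nu$ by*

$$\mu=\mu_0(T)+T\varepsilon(Y-1)\nu .$$

*Then $\mu_0=1/2-T\varepsilon(1+o(1))$. For any fixed $\delta>0$, the phase is*

- *FE if $\nu<\min(2Y-1,\,Y+1)-\delta$;*
- *MX if $2Y-1+\delta<\nu<3-\delta$;*
- *PM if $\nu>\max(3,\,Y+1)+\delta$.*

The three boundaries meet at $Y=2$. To leading order there is thus an FE/MX/PM triple point at

$$T_{tp}=\sqrt{a/(4\ln2)} .\tag{6}$$

**Corollary.** *Fix $\delta,\eta>0$. There are $K_0$ and $a_0$ with the following property. If $a<a_0$ and $(1+\delta)T_{tp}\le T\le1/3-K_0a^{1/4}$, then $\operatorname{dist}(\mathbf m(S),mV_{1/2})\le\eta m$ is typical on an interval of $\mu$.*

*Proof.* Otherwise take counterexamples with $K_0\to\infty$ and $a\to0$, along which $T$ converges. If the limit is positive, apply Theorem 1 in the middle third of the predicted interval. If it is zero, apply Theorem 2 in the same way. ∎

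Theorem 2 also yields inverse melting. Fix $\mu=1/2+e^{-1/\sqrt a}$ and let $T$ be a constant multiple of $\sqrt a$. Then $\nu\to\infty$ for $Y>e$, and $\nu\to1/(Y-1)$ for $Y<e$. Heating therefore produces

$$\mathrm{PM}\to\mathrm{FE}\to\mathrm{MX}\to\mathrm{PM}.$$

The transitions occur at $Y=e,\ 3/2,\ 4/3$, that is, at $T/\sqrt a\simeq0.5,\ 0.785,\ 0.932$.

At the upper end of the line the relevant function is

$$R(t)=\frac{(3-t^2)^2}{15-15t^2+4t^3}.$$

**Theorem 3.** *Let $a\to0$ with $(1/3-T)a^{-1/4}\to K\in(0,\infty)$ and $\frac{\sqrt3}2(\mu-\mu_0)/\sqrt a\to\nu\in\mathbb R$. Put $B=135K^2/32$ and*

$$\nu_c=\max_{0\le t\le1}\big[\sqrt{1-t}+B(R(t)-1)\big].\tag{7}$$

*(i) If $\nu>\nu_c$, the phase is PM.*

*(ii) Let $\omega_1\ge\omega_2\ge\dots$ be the weights $\mathbf m_\varrho^2/|\mathbf m|^2$ in decreasing order, and fix $\eta>0$. Take $\nu<\nu_c$ close enough to $\nu_c$, and then $a$ small enough. Then typically $|\mathbf m|\ge m/4$, and $(\omega_1,\omega_2,\omega_3)$ is within $\eta$ of $(t/2,t/2,0)$ for a maximizer $t$ in Eq. (7).*

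*(iii) The only maximizer is $t=0$ if $B<B_*$, and all maximizers are positive if $B>B_*$, where*

$$B_*=\min_{0<t\le1}\frac{1-\sqrt{1-t}}{R(t)-3/5}\simeq2.39 .$$

In this window the paramagnet thus ends discontinuously, and never in a Mattis state. Below $T\simeq1/3-0.753\,a^{1/4}$, the state across the boundary has two equal dominant overlaps. Above that temperature no pattern dominates, as in the SG phase of Ref. [3].

The slope of $\mu_0$ at $T=1/3$ is $\operatorname{arccosh}2-\sqrt3<0$, so heating at fixed $\mu$ increases $\nu$. This boundary is therefore not reentrant, to the precision $o(\sqrt a)$ of the theorem. By contrast, Ref. [3] infers from its diagrams that the first order SG/PM line is reentrant at every level of frustration.

## IV. Conclusion

In the weakly frustrated HFISG model, the Mattis and paramagnetic phases are separated along nearly the whole first order line by a symmetric two-pattern phase. A calculation with one condensed pattern cannot detect it. In the regimes studied, a direct FE/PM transition remains only below $T_{tp}$, and the FE phase shows inverse melting on that temperature scale.

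The theorems give no numerical value for $a_0$, so they do not settle the particular values of $a$ plotted in Ref. [3]. They do not cover $T\ll\sqrt a$ or $1/3-T\ll a^{1/4}$, and they do not resolve the error windows around the boundaries. We have not studied replica symmetry in the ordered phases, nor proved spin glass order in the uncondensed state of Theorem 3.

## Appendix A: The first order line at $a=0$

We use two classical facts [11]. A real power series has at most as many positive zeros as its coefficients have sign changes. A nontrivial real combination of $n$ exponentials has at most $n-1$ real zeros. Zeros are counted with multiplicity.

**Existence.** With $s=\beta h$, the inequality $f_c(h)\le f_c(0)$ reads

$$c+1\ge\frac{\cosh s-1}{e^{s^2/2\beta}-1}.$$

The right side starts at $\beta$, initially increases when $\beta>3$, and tends to zero. So $c_0+1$ must be its maximum, which exceeds $\beta$. Hence $c_0>2$ and $u_0=1-\beta/(c_0+1)>0$.

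The critical points of $F$ solve $\beta\sinh s-s(c_0+\cosh s)=0$. The coefficients of this series are $\beta-c_0-1<0$ and $(\beta-2k-1)/(2k+1)!$ for $k\ge1$, so they change sign twice. A maximum $m$ and the minimum preceding it exhaust the positive zeros. Thus $m$ is unique and $u_1>0$. The same equation gives $m<1$.

**Proof that $u_0<u_1$.** The function

$$e^{\beta h^2/2}\big[e^{F(h)}-e^{F(m-h)}\big]$$

is a combination of six exponentials, with rates $\beta\{-1,m-1,0,m,1,m+1\}$. It is positive as $h\to-\infty$. It has double zeros at $0$ and $m$ and a zero at $m/2$, which exhaust the five allowed. Its second derivative at $0$ is therefore positive, that is, $F''(0)>F''(m)$.

**Proof of Eq. (4).** Put $x=\beta m$ and $\ell=\beta m^2/2$. The conditions $F(m)=F'(m)=0$ give

$$c_0+1=\frac{\cosh x-1}{e^\ell-1},\qquad m=(1-e^{-\ell})\coth\frac x2,\qquad \frac{\ell}{1-e^{-\ell}}=\frac x2\coth\frac x2,\tag{A1}$$

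$$u_0=1-\frac{xe^\ell}{\sinh x},\qquad u_1=1+2\ell-x\coth x.\tag{A2}$$

With $\rho=u_1/u_0>1$, the logarithm in Eq. (4) is less than

$$\frac{(\rho-1)^2}{4\rho}<\frac\rho4\,\frac{\rho-1}{\rho+1}.$$

It therefore suffices to show that $u_1^2\le8\ell u_0$.

First, Eqs. (A1) and (A2) give

$$u_1+e^{-\ell}u_0=\frac{2(\sinh\ell-\ell)}{e^\ell-1}\le\frac{\ell^2}3,$$

because $6(\sinh\ell-\ell)\le\ell^2\sinh\ell$ term by term. Convexity of $\phi_{c_0}$ gives $u_1<1$. So $u_1\le\min(1,\ell^2/3)$.

Second, we use $(t/\sinh t)^2\le e^{1-t\coth t}$, a form of an inequality of Alzer between means. To check it, differentiate $2\ln(\sinh t/t)+1-t\coth t$ and multiply by $t\sinh^2t$. The result is $\sum_{k\ge3}(k/2-1)(2t)^{2k}/(2k)!\ge0$.

Take $t=x/2$ and $r=\ell/2$. By Eq. (A1), $t\coth t=re^r/\sinh r=r+r\coth r$. Hence

$$1-u_0=\frac{(t/\sinh t)^2e^{\ell}}{t\coth t}\le\frac{\sinh r}{r}e^{1-r\coth r}\le\Big(1+\frac{r^2}3\Big)^{-1/2}.$$

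The last step follows by comparing logarithmic derivatives, since $1/r-r/\sinh^2r\ge r/(3+r^2)$. Using $2u_0\ge1-(1-u_0)^2$, we obtain

$$8\ell u_0\ge\frac{4\ell^3}{12+\ell^2}.$$

This exceeds $\ell^4/9$ for $\ell\le2$ and exceeds $1$ for $\ell\ge2$. Equation (4) follows.

**The ends of the line.** By uniqueness, $m$ is continuous in $T$. Comparing Taylor coefficients gives $2+\cosh s<3e^{s^2/6}$ for $s\ne0$, with the first difference at order $s^6$. Hence $m\to0$ as $T\uparrow1/3$. Expanding Eqs. (A1) and (A2),

$$\ell=\frac{x^2}6-\frac{x^4}{135}+\dots,\qquad \beta=3+\frac{2x^2}{15}+\dots,\qquad u_0\sim\frac{x^4}{540},\qquad u_1\sim\frac{x^4}{135}.\tag{A3}$$

This completes the proof of Lemma 1. The slope of $\mu_0$ quoted in Section III follows from $c_0+1=\beta/(1-u_0)$.

As $T\to0$ we have $x\to\infty$, since $\beta=x^2/2\ell$ is bounded for bounded $x$. Equation (A1) then gives $\ell\to\infty$ and $m=1+O(e^{-\ell})$. Consequently

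$$m=1+O(e^{-\beta/2}),\qquad \beta(\mu_0-1/2)\to0.\tag{A4}$$

**Uniform bounds.** Let $T\in[T_0,1/3]$ with $T_0>0$, and write

$$F(h)=-h^2(h^2-m^2)^2Q(h^2).\tag{A5}$$

The function $-Q$ is a third divided difference of $F$ in the variable $h^2$. So $Q$ and its derivatives are jointly continuous in $(T,h^2)$. The results above show that $Q>0$, including at $T=1/3$. For $|h|\ge4$ we have $F\le-\beta h^2/4$, and $F'''$ is bounded. Therefore, with constants $C,\kappa>0$,

$$F(h)\le-\kappa m^4\operatorname{dist}(h,\{0,\pm m\})^2,\qquad |F'''(h)|\le C(m^3+|h|^3),\tag{A6}$$

$$F(h)\le-\kappa h^2\min(h^4,1)\quad\text{for }|h|\ge2m.\tag{A7}$$

Finally, with $k=\cosh\beta h-1$,

$$\phi_c''(h)-\phi_c''(0)=\frac{\beta^2k\,[(c-2)(c+1)-k]}{(c+1)(c+1+k)^2}.\tag{A8}$$

When $c=2+O(m^2)$, this is at most $Cm^2\min(h^2,m^2)$, and its absolute value is at most $Ch^2$.

## Appendix B: The average over the patterns

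From here on, terms that vanish as $N\to\infty$ are omitted. The symbols $o$ and $O$ refer to $a\to0$, and $C,\kappa$ are positive constants independent of $N$ and $a$. Put $V=V_0\cup V_{1/2}\cup V_1$ and $d(h)=\operatorname{dist}(h,\{0,\pm1\})$.

The first lemma is a three-valued analogue of the Friedgut–Kalai–Naor theorem [12].

**Lemma 2.** *For every $z\in\mathbb R^p$, $\operatorname{dist}(z,V)\le31D$, where $D^2=\mathbb E\,d(\xi\cdot z)^2$.*

*Proof.* If $D>1/30$, then $|z|\le1+D\le31D$. Otherwise let $v$ be a nearest point of $(\frac12\mathbb Z)^p$ to $z$. Then

$$1-2\pi^2D^2\le\mathbb E\cos(2\pi\xi\cdot z)=\prod_\varrho\cos2\pi z_\varrho\le e^{-2\pi^2|z-v|^2},$$

so $|z-v|\le2D$. Hence $d(\xi\cdot v)$ has $L^2$ norm at most $3D\le0.1$, and $|v|\le1.1$. Thus $v$ has at most four nonzero coordinates.

Any nonzero value of $d(\xi\cdot v)$ would then force an $L^2$ norm of at least $1/8$. So $d(\xi\cdot v)\equiv0$, which gives $\sum_\varrho|v_\varrho|\in\{0,1\}$ and $v\in V$. ∎

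For a set $I$ of sites let $\Sigma_I=N^{-1}\sum_{i\in I}\xi_i\xi_i^T$. Write $\Sigma$ when $I$ contains all sites. The patterns in the support of $v$ are called condensed.

**Lemma 3.** *For $a\le1$, the following hold with probability tending to one.*

*(a) $\|\Sigma-1\|\le C\sqrt a$, and $\|\Sigma_I\|\le C[a+n\ln(e/n)]$ whenever $|I|\le nN$ and $n\le1$.*

*(b) Uniformly in $v\in V_\theta$, the condensed patterns take their joint values with asymptotically equal frequencies. Moreover $\mathbf m(S^v)=v+\zeta$, where $\zeta$ is supported on the other coordinates and $|\zeta|^2=\theta a$.*

*(c) Take any prescribed family of polynomially many functions with $H(\xi,0)=0$ and $|H(\xi,s)-H(\xi,s')|\le L(|s|+|s'|)|s-s'|$. For all of them and all $|y|\le10$,*

$$|(\mathbb E_N-\mathbb E)H(\xi,\xi\cdot y)|\le CL\sqrt a\,|y|^2 .$$

*Proof.* (a) The singular values of a $k\times p$ matrix of independent signs lie within $C(\sqrt p+t)$ of $\sqrt k$, except with probability $2e^{-t^2}$ [13, Theorem 4.6.1]. For $\Sigma$, take $t^2=p$. For sets of size $k$, take $t^2=p+k\ln(eN/k)$ and use a union bound.

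(b) Given the condensed patterns, the variables $\sqrt N\zeta_\varrho$ are independent and subgaussian, with variance $|S^v|^2/N$. Bernstein's inequality [13, Theorem 2.8.1] gives exponentially small failure probabilities, and $|V|=O(N^2)$.

(c) On the ball of radius $r$, the increment of $H$ between $y$ and $y'$ has subexponential norm at most $CLr|y-y'|$. Take nets of mesh $2^{-j}r$ with at most $(3\cdot2^j)^p$ points, starting from $\{0\}$. By Bernstein's inequality, all links between levels $j-1$ and $j$ have fluctuation at most

$$CLr^22^{-j}(\sqrt{ja}+ja),$$

except with probability $e^{-jp}$. Sum over $j$, and take a union bound over the family and over dyadic $r\ge1/N$. The smallest ball leaves an error $O(N^{-2})$. ∎

**A criterion for $q\to0$.** Suppose that $z$ typically lies in a ball about the origin on which $\nabla^2\Phi\le-\rho$, with $\rho>0$ independent of $N$. For fixed $S'$, the conditional variance of $S\cdot S'/N$ given $z$ is at most $1/N$. Its conditional mean $g(z)$ is odd, and is Lipschitz uniformly in $N$. On the ball, the Brascamp–Lieb inequality [14] gives $\operatorname{Var}g\le\sup|\nabla g|^2/(\rho N)$. Hence $q\to0$.

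Suppose now that $T$ is bounded away from zero and $c=2+O(m^2)$. Then it suffices that $\nabla^2\Phi(0)\le-\kappa m^4$ and that $|z|\le\eta m$ is typical for a small $\eta$. Indeed, on that ball at most $2\eta N$ sites have $(\xi_i\cdot z)^2>\eta m^2$. Equation (A8) and Lemma 3(a) then give

$$\nabla^2\Phi(z)-\nabla^2\Phi(0)\le Cm^4[a+\eta\ln(e/\eta)].$$

## Appendix C: Splitting of the first order line

This appendix proves Theorem 1. Put $\epsilon=\sqrt a/m^4$, which tends to zero, and write $c=c_0e^\gamma$. Then

$$\gamma=\beta a\big(\tfrac12+\nu\tanh\beta\mu_0\big)+o(a/m^4)=O(\epsilon\sqrt a).$$

**Expansion.** Fix $v\in V_\theta$ and let $h=m\,\xi\cdot v$. Apply Lemma 3(c) to $\phi_c(h+s)-\phi_c(h)-\phi_c'(h)s$. In the expectation, replacing $c$ by $c_0$ costs $O(|\gamma||y|^2)$. Since $F(h)=F'(h)=0$, we obtain, for $|y|\le10$,

$$\Phi(mv+y)=\Phi(mv)+g\cdot y+\mathbb EF(\xi\cdot(mv+y))+O(\sqrt a|y|^2).\tag{C1}$$

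Here $g=\phi_c'(m)\mathbf m(S^v)-\beta mv$. Lemma 3(b) gives

$$g=\beta m\zeta+O(\epsilon m\sqrt a),\qquad \Phi(mv)=f_c(0)-\theta\gamma(\bar q_1-\bar q_0)+o(a/m^2).\tag{C2}$$

The second formula uses that the derivative of $f_c(m)-f_c(0)$ with respect to $\ln c$ is $-(\bar q_1-\bar q_0)(1+O(\gamma))$.

**Localization.** For $|z|\ge4$,

$$\Phi(z)-\Phi(0)\le\beta\,\mathbb E_N|\xi\cdot z|-\beta|z|^2/2\le-\beta|z|^2/8,\tag{C3}$$

so this region is negligible. For $|z|<4$, write $z=mv+y$ with $mv$ a nearest point of $mV$. By Eq. (A6) and Lemma 2, $\mathbb EF(\xi\cdot z)\le-\kappa m^4|y|^2$.

We have $|g|\le C\epsilon m^5$ and $\sqrt a=\epsilon m^4$. So this term dominates the linear and error terms of Eq. (C1) when $|y|>\sqrt\epsilon\,m$. That region contributes to Eq. (3) at most

$$\exp N\big[\Phi(mv)-\kappa\epsilon m^6+\tfrac a2\ln(C/m^4)\big].$$

This is negligible in comparison with the contributions below, because $a/m^2=\epsilon^2m^6\ll\epsilon m^6$.

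**Gaussian integral.** For $|y|\le\sqrt\epsilon\,m$, Taylor's formula and Eq. (A6) give

$$\mathbb EF(\xi\cdot(mv+y))=-\tfrac\beta2y^TUy+O(m^3|y|^3),\qquad U=-\beta^{-1}\mathbb E[F''(h)\xi\xi^T].$$

The matrix $U$ satisfies $u_0\le U\le u_1$. It is block diagonal, and equals $u_\theta$ times the identity on the uncondensed coordinates. Therefore

$$\Phi(mv+y)=\Phi(mv)+g\cdot y-\tfrac\beta2\big(1+O(\sqrt\epsilon)\big)y^TUy .$$

The two bounding Gaussians have center and root mean square radius $O(\epsilon m)$, so the ball carries at least half of their mass. Its contribution $Z_v$ to Eq. (3) thus satisfies

$$\frac1N\ln Z_v=-\frac{\beta a}2+\Phi(mv)+\frac{g^TU^{-1}g}{2\beta}-\frac a2\ln u_\theta+o(a/m^2).$$

Insert Eq. (C2) and $f_c(0)=\ln(1+\cosh\beta\mu)+\frac{\beta a}2(1-\bar q_0)+o(a)$. The result is

$$\frac1N\ln Z_v=\ln(1+\cosh\beta\mu)+a(\Gamma_\theta-\theta\lambda\nu)+o(a/m^2).$$

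Since $|V|=O(N^2)$, this proves Eq. (5).

Because $\lambda\asymp m^2$, in each listed case one class $V_\theta$ wins by at least $\kappa a/m^2$. That class carries all but an exponentially small part of the measure. The conclusion passes from $z$ to $\mathbf m(S)$ because $a\ll m^2$. In the PM case $\nabla^2\Phi(0)=-\beta u_0+O(\sqrt a)$, so $q\to0$ by Appendix B. ∎

## Appendix D: First order transitions at low temperature

This appendix proves Theorem 2. Its hypotheses give

$$\ln\frac{G(S)}{G(0)}=\frac\beta2\big(N|\mathbf m|^2-|S|^2\big)+\tau|S|^2,$$

with a constant $\tau=o(1)$.

**Localization.** Since $\ln3<3/2$, configurations with $|S|^2/N-|\mathbf m|^2>3T$ are negligible. For the others,

$$\frac1N\sum_i(S_i-\xi_i\cdot\mathbf m)^2=\frac{|S|^2}N-2|\mathbf m|^2+\mathbf m^T\Sigma\mathbf m\le CT .$$

Lemma 3(c) with $H=d^2$, followed by Lemma 2, gives a $v\in V$ with $|\mathbf m-v|^2\le CT$. So $\sigma=S-S^v$ is supported on a set $I$ of $nN$ sites, with $n\le CT$.

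Using $v\cdot\mathbf m(\sigma)=S^v\cdot\sigma/N$, we find

$$\frac1N\ln\frac{G(S)}{G(S^v)}=-\frac{\beta|\sigma|^2}{2N}+\beta\,\zeta\cdot\mathbf m(\sigma)+\frac\beta2|\mathbf m(\sigma)|^2+o(n).$$

By Lemma 3(a), $|\mathbf m(\sigma)|^2\le Cn[a+n\ln(e/n)]$. For $T^3\le n\le CT$ the right side is therefore at most $-\beta n/3$, since $a/\sqrt n=O(\sqrt T)$. The entropy per site of these configurations is at most $n\ln(2e/n)=o(\beta n)$.

It remains to evaluate $Z_v$, the sum of $G(S)$ over $n\le T^3$.

**Factorization.** For $v=0$, regard pattern 1 as condensed. Write $G=G^cG^\perp$, where $G^\perp$ contains the uncondensed patterns and the factor $e^{-\beta a|S|^2/2}$. By Lemma 3(b), $N^{-1}\ln G^\perp(S^v)\to0$.

Multiply the spins by the first condensed pattern, taken with its sign in $v$. Then $S^v$ takes the values $j=1,0$ on two blocks, of sizes $N_1=\theta N$ and $N_0=(1-\theta)N$. The condensed exponent becomes $\sum_j\beta N_jM_j^2/2$, where $M_j$ is the magnetization of block $j$. The constraint $n\le T^3$ gives $|M_j-j|\le5T^3$.

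In this appendix take $c=\cosh\beta\mu$, and put

$$\mathcal F_j=\max_{|h-j|\le5T^3}f_c(h).$$

Let $\langle\cdot\rangle_h$ be the single-site measure proportional to $w(S)e^{\beta hS}$, and let $\sigma=S-j$. Uniformly in $|h-j|\le5T^3$,

$$P_h(|\sigma|=1)=(2-j)\,\varepsilon\,(1+o(1)),\qquad P_h(|\sigma|=2)=O(\varepsilon^4).\tag{D1}$$

**Upper bound.** For an uncondensed pattern $\xi^\varrho$,

$$(\xi^\varrho\cdot S)^2-(\xi^\varrho\cdot S^v)^2\le2(\xi^\varrho\cdot\sigma)\sum_{i\notin I}\xi_i^\varrho S_i^v+\Big(\sum_{i\in I}\xi_i^\varrho S_i\Big)^2 .$$

Multiply by $\beta/2N$, exponentiate, and average over the entries outside $I$, using $\cosh s\le e^{s^2/2}$. The result is at most $\exp(\frac12\xi^{\varrho T}A\xi^\varrho)$, where $A\ge0$ and

$$\operatorname{tr}A\le(\theta\beta^2+\beta)|\sigma|^2/N=O(T).$$

By Gaussian linearization, the remaining average is at most $\det(1-A)^{-1/2}\le(1-\operatorname{tr}A)^{-1/2}$. The average of $G^\perp(S)/G^\perp(S^v)$ over all uncondensed patterns is therefore at most

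$$e^{s|\sigma|^2},\qquad s=a\beta^2\big(\theta/2+O(T)\big).$$

Apply Markov's inequality to $Z_v/G^\perp(S^v)$ with a factor $N^3$. This covers all $v$ simultaneously.

Each $M_j$ takes $O(N)$ values, and $M^2/2=hM-h^2/2$ at $h=M$. By Eq. (D1), block $j$ thus contributes per site at most

$$\max_{|h-j|\le5T^3}\big[f_c(h)+\ln\langle e^{s\sigma^2}\rangle_h\big]=\mathcal F_j+(2-j)\,\varepsilon\,(Y^{2\theta}-1)+o(a\beta^2\varepsilon).\tag{D2}$$

**Lower bound.** One $v$ in each class suffices. Dropping a nonnegative quadratic term gives

$$\ln\frac{G^\perp(S)}{G^\perp(S^v)}\ge\sum_i\Big(\beta b_i\sigma_i-\frac{\beta a}2\sigma_i^2\Big),\qquad b_i=\xi_i\cdot\zeta-aS_i^v .$$

Take two sites and remove their contributions from $\zeta$. Up to errors vanishing in probability, their fields $b_i$ become conditionally independent sums of random signs. The coefficients are uniformly small and their squared norm tends to $\theta a$. By the central limit theorem and Chebyshev's inequality, the empirical law of the $b_i$ in each block tends to that of a Gaussian $b$ of variance $\theta a$. The second moments stay bounded, so averages of Lipschitz functions also converge.

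Now use $M_j^2/2\ge hM_j-h^2/2$, with $h$ the maximizer defining $\mathcal F_j$. This leaves a product measure whose mean defect density is $O(\varepsilon)\ll T^3$. The constraint on $n$ therefore costs at most a factor 2.

Block $j$ contributes per site at least $\mathcal F_j+E_b\ln(1+X)$, where

$$X=\langle e^{\beta b\sigma-\beta a\sigma^2/2}\rangle_h-1\ge-C\varepsilon .$$

By Eq. (D1),

$$E_bX=(2-j)\varepsilon(Y^{2\theta}-1)+o(a\beta^2\varepsilon),\qquad E_bX^2=O(a\beta^2\varepsilon^2).$$

Since $\ln(1+X)\ge X-X^2$, this matches Eq. (D2).

**Comparison.** As $a\beta^2\asymp Y-1$, the class $V_\theta$ contributes to $N^{-1}\ln Z$ the value

$$\mathcal F_0+\theta(\mathcal F_1-\mathcal F_0)+(2-\theta)\,\varepsilon\,(Y^{2\theta}-1)+o\big(\varepsilon(Y-1)\big).$$

By Eq. (A4), $\mathcal F_1=\mathcal F_0$ at $\mu=\mu_0$. Direct expansion gives

$$\mathcal F_0=\beta\mu-\ln2+2\varepsilon(1+o(1)),\qquad \mathcal F_1=\beta/2-\ln2+\varepsilon(1+o(1)),$$

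and hence the stated form of $\mu_0$.

The derivative $\partial_\mu f_c$ is $\beta(1+o(1))$ near $h=0$ and $o(\beta)$ near $h=1$. So $\mathcal F_1-\mathcal F_0=-\beta(\mu-\mu_0)(1+o(1))$. In units of $\varepsilon(Y-1)$, and up to $o(1+|\nu|)$, the classes $\theta=0,\frac12,1$ therefore exceed $\mathcal F_0$ by

$$0,\qquad(3-\nu)/2,\qquad Y+1-\nu .$$

Comparing these values gives the three cases.

In the PM case, condition on the set $I$ of magnetic sites, which has $|I|\le T^3N$. The Hubbard–Stratonovich exponent of the remaining signs has Hessian at most $\beta^2\|\Sigma_I\|-\beta\le-\beta/2$ everywhere. The argument of Appendix B gives $q\to0$. ∎

## Appendix E: The tricritical region

This appendix proves Theorem 3. Now $m^4\asymp\sqrt a$, and $c=e^{\beta a/2}\cosh\beta\mu=c_0e^\gamma$. Equations (A3) and (A5) give

$$\gamma=(3\nu+o(1))\sqrt a,\qquad Q(0)m^4=\beta u_0/2=(3B+o(1))\sqrt a .$$

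Consequently, uniformly in $X$,

$$f_c(mX)-f_c(0)=-3\sqrt a\,m^2\big[\nu X^2+BX^2(X^2-1)^2+o(1)(1+X^8)\big].\tag{E1}$$

**Reduction to a maximum.** Equation (C1) with $v=0$ and Eq. (C3) remain valid. At least three quarters of $\mathbb E(\xi\cdot z)^2$ comes from $|\xi\cdot z|\ge|z|/2$. With Eq. (A7), this gives, for a large constant $L$ and $Lm\le|z|\le4$,

$$\Phi(z)-\Phi(0)\le(C\sqrt a-\kappa L^4m^4)|z|^2\le-\sqrt a|z|^2 .$$

Including the prefactor in Eq. (3), balls of radius $4$ and of radius $a$ both have volume $e^{O(Na\ln(1/a))}$. The function $\Phi$ varies by $O(a)$ on a ball of radius $a$. Since $a\ln(1/a)\ll\sqrt a\,m^2$, the vector $y=z/m$ typically satisfies $|y|\le L$ and maximizes

$$\Psi(y)=\frac{\Phi(my)-\Phi(0)}{3\sqrt a\,m^2}$$

up to $o(1)$.

**Nonlinear fluctuations.** Write $\phi_c(h)-\phi_c(0)-\frac12\phi_c''(0)h^2=\psi_1+\psi_2$. Here $\psi_1(0)=\psi_1'(0)=0$, and $\psi_1''$ is Eq. (A8) restricted to $|h|\le\delta$. By Lemma 3(c), the fluctuation of $\psi_1$ is $O(\delta^2\sqrt a\,m^2)$.

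The function $\psi_2$ vanishes on $|h|\le\delta$ and is at most $Ch^2$ in absolute value. Its expectation is $O(m^8)$. If $nN$ sites have $|\xi_i\cdot z|>\delta$, Lemma 3(a) gives

$$n\delta^2\le Cm^2[a+n\ln(e/n)].$$

For small $a$ this forces $n\le a$, and so $\mathbb E_N|\psi_2|\le Cm^2a\ln(e/a)$.

Let $a\to0$ and then $\delta\to0$. With Eq. (E1) we obtain, uniformly in $|y|\le L$,

$$\Psi(y)=\tfrac12y^TWy-(\nu+B)r+2Br^2M_4-Br^3M_6+o(1).$$

Here $W=(\Sigma-1)/\sqrt a$ and $r=|y|^2$. If $\omega$ lists the weights $y_\varrho^2/r$ in decreasing order and $s_k=\sum_\varrho\omega_\varrho^k$, then

$$M_4=3-2s_2\in[1,3],\qquad M_6=15-30s_2+16s_3\in[1,15].$$

**The quadratic term.** We use the Marchenko–Pastur law in the form of Ref. [15, Theorems 2.5 and 2.10, Remark 2.7]. The largest eigenvalue of $W$ tends to $2+\sqrt a$. For fixed $E>2+\sqrt a$, the entries of $(E-W)^{-1}$ converge uniformly, in probability, to those of $\int(E-x)^{-1}d\rho_a(x)$ times the identity. Here $\rho_a$ is the limiting spectral law of $W$.

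As $a\to0$, $\rho_a$ tends to the semicircle law. So for $E=s+1/s$ with $0<s<1$, the integral is $s+o(1)$.

Fix $k$, and let $e$ be the normalized restriction of $y$ to its $k$ largest coordinates. The Cauchy–Schwarz inequality

$$(e\cdot y)^2\le y^T(E-W)y\;\,e^T(E-W)^{-1}e$$

gives

$$y^TWy\le r\big[s+(1-\omega_1-\dots-\omega_k)/s+o(1)\big].$$

Suppose that $r$ converges and that $\omega$ converges coordinatewise to a sequence with sum $t\le1$. Letting $k\to\infty$ and optimizing over $s$ gives $\limsup\frac12y^TWy\le r\sqrt{1-t}$.

Conversely, let $\omega$ be finitely supported with $0<t<1$. Take $e=(\sqrt{\omega_\varrho/t})_\varrho$, $\;s=\sqrt{1-t}$ and $y\propto(E-W)^{-1}e$. The vector $(E-W)^{-1}e$ is uniformly close to $se$ in each coordinate. Its squared norm is minus the $E$-derivative of the convex function $e^T(E-W)^{-1}e$, and so tends to $s^2/t$. Thus $y$ has limiting weights $\omega$ and attains the bound. This computation is essentially that of the ground state of a spherical spin glass in a field [16].

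Such sequences approximate every possible triple $(t,s_2,s_3)$. Hence the typical $(r,\omega)$ approaches the maximizers of

$$r\big[\sqrt{1-t}-\nu-B+2BrM_4-Br^2M_6\big].\tag{E2}$$

Here $\omega$ ranges over decreasing nonnegative sequences with sum $t\le1$. This set is compact for coordinatewise convergence, and the function (E2) is upper semicontinuous. The same conclusion holds for $\mathbf m(S)/m$, since $a\ll m^2$.

The bracket in Eq. (E2) equals

$$\Lambda(\omega)-\nu-BM_6(r-M_4/M_6)^2,\qquad \Lambda=\sqrt{1-t}+B(M_4^2/M_6-1).$$

If $\nu>\max\Lambda$, only $r=0$ is optimal. In that case $\nu>\Lambda(0)=1-2B/5$, and

$$\nabla^2\Phi(0)\le-6\sqrt a\,(\nu+B-1-o(1))\le-\kappa m^4,$$

so $q\to0$ by Appendix B. As $\nu\uparrow\max\Lambda$, the optimal $\omega$ approaches the maximizers of $\Lambda$, and $r$ approaches $M_4/M_6\ge1/15$.

**The maximizers of $\Lambda$.** Fix $t>0$ and write $s_2=kt^2$, with $0<k\le1$.

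If $k\le1/2$, the Cauchy–Schwarz inequality $s_3\ge k^2t^3$ gives

$$\frac{M_4^2}{M_6}\le\frac{(3-2kt^2)^2}{15-30kt^2+16k^2t^3}.$$

The $k$-derivative of the right side has the sign of

$$30-96kt+60kt^2\ge30-48t+30t^2>0 .$$

So $M_4^2/M_6\le R(t)$, with equality only for $\omega=(t/2,t/2,0,\dots)$.

If $k>1/2$, nonnegativity of the third elementary symmetric function gives $s_3\ge t^3(3k-1)/2$. The resulting bound on $M_4^2/M_6$ is the square of an affine function of $k$ divided by a positive affine function, so it is convex on $[1/2,1]$. It is therefore at most a convex combination of $R(t)$ and

$$R_1(t)=\frac{(3-2t^2)^2}{15-30t^2+16t^3},$$

with positive weight on $R_1$. To exclude this case it suffices to show that

$$\Lambda_1(t):=\sqrt{1-t}+B(R_1(t)-1)<\nu_c\qquad(0<t\le1).$$

- For $t\le4/5$, the difference $(3+t)/5-R_1$ has the sign of $15-30t+18t^2-4t^3$. This cubic is decreasing, and is positive at $4/5$. Hence $R_1<1-\frac25\sqrt{1-t}$, and $\Lambda_1<\max(0,\,1-2B/5)\le\nu_c$.
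- For $4/5\le t<1$, the difference $R-R_1$ has the sign of $(1-t)(21t+6t^2-10t^3-15)$. The cubic factor is concave there and positive at both ends. Hence $R_1<R$.
- For $t=1$ we have $\Lambda_1=0$. But $\nu_c>0$, because $R(1)=1$ and the square root has infinite slope at $t=1$.

Thus $\max\Lambda=\nu_c$, and the maximizers are exactly the sequences $(t/2,t/2,0,\dots)$ with $t$ optimal in Eq. (7). This proves (i) and (ii).

Finally, $R(t)>R(0)=3/5$ for $t>0$. A positive $t$ therefore beats $t=0$ exactly when $B>(1-\sqrt{1-t})/(R(t)-3/5)$. This proves (iii). ∎

## References

1. N. Schupper and N. M. Shnerb, Phys. Rev. Lett. **93**, 037202 (2004).
2. A. Crisanti and L. Leuzzi, Phys. Rev. Lett. **95**, 087201 (2005).
3. S. G. Magalhaes, F. M. Zimmer and C. V. Morais, *Inverse freezing in the Hopfield Fermionic Ising Spin Glass*, arXiv:0912.4469.
4. C. V. Morais, M. J. Lazo, F. M. Zimmer, P. R. Krebs and S. G. Magalhaes, *Spin-1 Hopfield model under a random field*, arXiv:1401.8010.
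5. D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985); Ann. Phys. **173**, 30 (1987).
6. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.
7. Y. Roudi and A. Treves, arXiv:cond-mat/0302029; V. Gayrard, arXiv:2504.04879.
8. E. Agliari, A. Barra, A. Galluzzi, F. Guerra and F. Moauro, Phys. Rev. Lett. **109**, 268101 (2012); L. Albanese, A. Alessandrelli, A. Barra and E. N. M. Cirillo, arXiv:2601.07777.
9. R. Erichsen Jr., W. K. Theumann and S. G. Magalhaes, Phys. Rev. E **87**, 012139 (2013).
10. A. Bovier and V. Gayrard, Probab. Theory Relat. Fields **107**, 61 (1997); and in *Mathematical Aspects of Spin Glasses and Neural Networks* (Birkhäuser, 1998).
11. G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Part V.
12. E. Friedgut, G. Kalai and A. Naor, Adv. Appl. Math. **29**, 427 (2002).
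13. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
14. H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
15. A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin, *Isotropic local laws for sample covariance and generalized Wigner matrices*, arXiv:1308.5729.
16. J. M. Kosterlitz, D. J. Thouless and R. C. Jones, Phys. Rev. Lett. **36**, 1217 (1976).
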